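# A sharp dimension threshold for Bayes inference on conditional mutual information with truncated normal mixtures

Claude

*Autonomous unpublished manuscript*

## Summary

Kunihama and Dunson estimate the conditional mutual information between a response and each of $p$ predictors from one Bayesian mixture for the joint density, and prove consistency for fixed $p$. We determine how fast $p$ can grow when the response follows a normal linear model and the predictors form a dependent stationary Gaussian sequence with summable covariances and positive spectral density. The mixture has $H$ components, where $Hp^9\log n=o(n)$, with restricted parameter ranges and a prior satisfying a mass condition.

Let $C$ be Wyner's common information per predictor, and fix $\delta>0$. If $\log H\ge(C+\delta)p$, all $p$ posteriors are consistent. If $\log H\le(C-\delta)p$, the location mixture overestimates the conditional mutual information of every predictor whose coefficient is bounded away from zero, however sparse the regression. This happens although $p+1$ components suffice to approximate all $p$ targets. Location-scale mixtures have the same threshold when all coefficients are bounded away from zero. When $\log H=o(p)$, the posteriors converge, on average over predictors, to the values that would be correct for independent predictors. For the location mixture and the first simulation design of Kunihama and Dunson, the critical sample size is $1.7^{p+o(p)}$.

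*Some key words:* Common information; Conditional mutual information; Mixture model; Posterior inconsistency; Variable importance.

## 1. Introduction

The contribution of a predictor $X_j$ to a response $Y$, beyond that of the remaining predictors $X_{-j}$, can be measured by conditional mutual information. Kunihama & Dunson (2016) obtain a posterior for this quantity, for all $j$ at once, by fitting a single encompassing mixture to $(Y,X)$. Within each component the response is linear and the predictors are independent normal variables. Their Theorem 2 gives consistency uniformly in $j$ for a fixed number $p$ of predictors. The method is meant for screening, and they apply it with 68 predictors and 20 components. It is therefore natural to ask how far consistency extends as $p$ grows.

Several difficulties with Bayesian mixtures in high dimensions are known. Wade et al. (2014) observe that the predictors come to dominate the partition in a joint mixture of regressions. Chandra et al. (2023) give conditions under which the posterior partition degenerates when $p\to\infty$ with the sample size fixed. Romanov et al. (2022) allow exponentially many components, and find a phase transition for learning the centres of a correctly specified mixture. These results concern partitions and component parameters. They leave open whether a scalar measure of conditional dependence is estimated correctly.

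In information theory, the exponential number of product distributions needed to approximate a joint distribution is governed by the common information of Wyner (1975). Xu et al. (2013) extend it to many variables, and Liu et al. (2017) characterize it for Gaussian vectors. However, a poor approximation of the joint density can give accurate conditional mutual informations. We show below that $p+1$ components are enough for that purpose. A lower bound must therefore use which mixtures the posterior selects.

In this article, we show that common information is nevertheless the exact threshold for the posterior. We work with stationary Gaussian predictors, a linear response, and truncated mixtures satisfying the conditions of §2.2. For location mixtures below the threshold, every predictor with a coefficient bounded away from zero is overestimated. The proof sets two facts against each other. A mixture that nearly maximizes the likelihood must allocate a new observation to some single component with non-negligible probability. If it also gets the conditional mutual information of even one such predictor right, all its allocation probabilities must vanish.

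## 2. Inference with a growing number of predictors

### 2.1. Conditional mutual information and common information

Let $X=(X_1,\ldots,X_p)^{\mathrm T}$ consist of consecutive terms of a centred stationary Gaussian sequence whose autocovariance satisfies $\gamma(0)=1$ and $\sum_r|\gamma(r)|<\infty$. Assume that the spectral density $s(\omega)=\sum_r\gamma(r)e^{ir\omega}$ is positive and non-constant, with minimum $s_-$ and maximum $s_+$. The eigenvalues of $\Sigma=\operatorname{cov}(X)$ then lie in $[s_-,s_+]$. The response is
$$
Y=X^{\mathrm T}b+\sigma_0\varepsilon,\qquad \max_j|b_j|\le B,
$$
with $\varepsilon\sim N(0,1)$ independent of $X$. The vector $b$ may depend on $p$, while $\gamma$, $\sigma_0>0$ and $B$ are fixed. Write $P_0$ and $f_0$ for the law and density of $(Y,X)$. The data $D_n$ are $n$ independent draws from $P_0$, with empirical measure $P_n$.

For a density $f$ and a probability measure $P$, let
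$$
\zeta_j(f,P)=\int\log\frac{f(y\mid x)}{f(y\mid x_{-j})}\,dP.
$$
Kunihama & Dunson (2016) use the posterior of $\zeta_j(f,P_n)$ for inference on $\zeta_{0,j}=\zeta_j(f_0,P_0)$. Here $X_j$ given $X_{-j}$ is $N(L_j,v_j)$, with $L_j=\sum_{k\ne j}a_{jk}X_k$ and $s_-\le v_j\le1$. Hence
$$
\zeta_{0,j}=\tfrac12\log(1+b_j^2v_j/\sigma_0^2).
$$

The threshold will be
$$
C=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{s(\omega)}{s_-}\,d\omega>0.
$$
Szegő's theorem (Grenander & Szegő, 1958) states that $p^{-1}\log\det\Sigma\to(2\pi)^{-1}\int_{-\pi}^{\pi}\log s$. Thus
$$
\tfrac12\log\det(\Sigma/s_-)=Cp+o(p).\tag{1}
$$

The common information of $X$ is the infimum of the mutual information $I(X;V)$ over variables $V$ that make the coordinates conditionally independent. By Liu et al. (2017, Theorem 25), it is the infimum of $\frac12\log(\det\Sigma/\det\Lambda)$ over positive diagonal $\Lambda\preceq\Sigma$. The matrix $s_-I_p$ is feasible. Conversely, let $z_k=e^{ik\omega_0}$, where $s(\omega_0)=s_-$. Every feasible matrix has $\operatorname{tr}\Lambda\le z^*\Sigma z=ps_-+o(p)$. By the arithmetic-geometric mean inequality, $C$ is therefore the limiting common information per predictor.

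### 2.2. Encompassing model and prior

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, $\phi=\phi_1$ and $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$. We consider
$$
f(y,x)=\sum_{h=1}^H\pi_h\,\phi_{\sigma_h}(y-\tilde x^{\mathrm T}\beta_h)\,k_h(x),\qquad
k_h(x)=\prod_{j=1}^p\phi_{\tau_{hj}}(x_j-\mu_{hj}).\tag{2}
$$
This is the *location-scale model*, which Kunihama & Dunson (2016) use for computation. In the *location model*, $\sigma_h=\sigma$ and $\tau_{hj}=\tau_j$ for all $h$. That is the form for which they verify their consistency conditions.

The entries of $\beta_h$ and $\mu_h$ range over $[-p,p]$. The scales range over a fixed interval $[t_-,t_+]$, where
$$
0<t_-\le\min\{\sigma_0,(s_-/e)^{1/2}\},\qquad t_+\ge\max(\sigma_0,1).
$$
For either model, let $\Theta$ be this parameter space, $\mathcal F$ the resulting class of densities, and $\Pi$ a prior on $\Theta$. Limits are taken as $p\to\infty$, with $n$, $H$ and $\Pi$ depending on $p$.

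**Condition 1.** The truncation level satisfies $Hp^9\log n=o(n)$.

**Condition 2.** For $\theta\in\Theta$, let $N(\theta)$ contain those $\theta'\in\Theta$ for which $\pi_h'\ge(1-1/n)\pi_h$ for all $h$ and every other coordinate is within $1/n$ of that of $\theta$. Then $\inf_\theta\Pi\{N(\theta)\}\ge e^{-o(n)}$.

These conditions play the roles of the Glivenko–Cantelli and Kullback–Leibler support assumptions in the fixed-dimensional theory. The power of $p$ in Condition 1 is immaterial on the exponential scale.

Under Condition 1, the priors in the simulation study of Kunihama & Dunson (2016), restricted to $\Theta$, satisfy Condition 2. To see this, confine their hyperparameters to fixed compact sets, at a cost of at most a factor $e^{-cHp}$. Here and below, $c$ denotes a positive constant that may change. Each location, coefficient and scale then has an absolutely continuous part with density at least $e^{-cp^2}$.

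For the stick-breaking fractions $V_h$ of $\pi$, require $V_h'\in[(1-\eta)V_h,(1-\eta)V_h+\eta]$, where $\eta=1/(nH)$. This ensures $\pi_h'\ge(1-\eta)^H\pi_h\ge(1-1/n)\pi_h$, and each interval has probability at least $\eta^c$. Consequently $\log\Pi\{N(\theta)\}\ge-cHp(p^2+\log n)=-o(n)$.

### 2.3. Threshold for consistency

Posterior probabilities below converge in probability under the true distribution.

**Theorem 1.** *Assume the setting of §§2.1–2.2 and Conditions 1 and 2. Fix $\delta,b_*>0$. There is a constant $c_0>0$, depending only on $\gamma,\sigma_0,B,t_-,t_+,\delta$ and $b_*$, for which the following hold.*

*(i) In either model, if $\log H\ge(C+\delta)p$, then for every $\epsilon>0$,*
$$
\Pi\Big\{\max_j|\zeta_j(f,P_n)-\zeta_{0,j}|<\epsilon\ \Big|\ D_n\Big\}\to1.
$$

*(ii) In the location model, if $\log H\le(C-\delta)p$, then*
$$
\Pi\big\{\zeta_j(f,P_n)\ge\zeta_{0,j}+c_0\text{ for every }j\text{ with }|b_j|\ge b_*\ \big|\ D_n\big\}\to1.
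$$

*(iii) In the location-scale model, if $\log H\le(C-\delta)p$ and $\min_j|b_j|\ge b_*$, then*
$$
\Pi\Big[p^{-1}\sum_j\{\zeta_j(f,P_n)-\zeta_{0,j}\}\ge c_0\ \Big|\ D_n\Big]\to1.
$$

Appendices 1 and 2 contain the proof. Part (i) uses Wyner's soft-covering argument, and the main work is in the lower bounds. In case (ii), equal-tailed credible intervals of any fixed level miss all the indicated targets with probability tending to one. The theorem does not cover the untruncated Dirichlet process, and it gives no lower bound for sparse regressions in the location-scale model.

The next result shows that the failure does not come from a lack of densities with the right conditional mutual informations.

**Proposition 1.** *In the setting of §§2.1–2.2, if $H\ge p+1$, the location model contains densities $f$ with $\max_j|\zeta_j(f,P_0)-\zeta_{0,j}|=O(1/p)$.*

Its proof is in Appendix 3. Under the assumptions of Theorem 1(ii), with at least one coefficient bounded away from zero, the posterior thus avoids accurate densities throughout the range $p+1\le H\le e^{(C-\delta)p}$.

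### 2.4. Limit with subexponentially many components

Far below the threshold we can identify what is being estimated. Put
$$
\zeta_j^*=\tfrac12\log(1+b_j^2/\sigma_0^2).
$$
This would be the conditional mutual information if the predictors were independent.

**Theorem 2.** *Assume the setting of §§2.1–2.2 and Conditions 1 and 2. In either model, if $\log H=o(p)$, then for every $\epsilon>0$,*
$$
\Pi\Big\{p^{-1}\sum_j|\zeta_j(f,P_n)-\zeta_j^*|<\epsilon\ \Big|\ D_n\Big\}\to1.
$$

Appendix 3 gives the proof. The requirement $\log H=o(p)$ follows from Condition 1 whenever $n$ is polynomial in $p$. The conclusion is informative when a positive fraction of the coefficients are bounded away from zero.

The factor $v_j$, which accounts for redundancy among predictors, has disappeared from the limit. A nearly redundant predictor can have $\zeta_{0,j}$ close to zero while $\zeta_j^*$ is large. A similar overstatement is familiar for permutation importance (Hooker et al., 2021). Here it arises from a joint model intended to adjust for the other predictors.

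## 3. Autoregressive example

For $\gamma(r)=\rho^{|r|}$ with $0<|\rho|<1$, the geometric mean of $s$ is $1-\rho^2$ and $s_-=(1-|\rho|)/(1+|\rho|)$. Hence
$$
C=\log(1+|\rho|).
$$
The first simulation design of Kunihama & Dunson (2016) has $\rho=0.7$ and $Y=-X_1+X_4-X_7+\varepsilon$. They take $p=10$, and we let $p$ grow.

**Corollary 1.** *For this design, consider the location model of §2.2 with priors satisfying Condition 2.*

*(i) If $n\le\lambda^p$ for some $\lambda<1.7$, then for every $H$ satisfying Condition 1 the posterior overestimates each of $\zeta_{0,1}$, $\zeta_{0,4}$ and $\zeta_{0,7}$ by a fixed positive amount, in the sense of Theorem 1(ii).*

*(ii) If $n\ge\lambda^p$ for some $\lambda>1.7$, then some $H$ satisfying Condition 1 gives consistency uniformly in $j$.*

For (i), Condition 1 forces $H\le n$ eventually. For (ii), take $H=\lceil\lambda_1^p\rceil$ with $1.7<\lambda_1<\lambda$.

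By the Markov property, the three targets depend only on the law of $(Y,X_1,\ldots,X_8)$. Further predictors leave them unchanged, yet on the exponential scale each one multiplies the required sample size by 1.7.

The targets themselves are easy to estimate in this family. Let $R$ and $R_j$ be the least squares residual sums of squares with and without $X_j$. Then $R/\sigma_0^2\sim\chi^2_{n-p}$ and $R_j/(\sigma_0^2+b_j^2v_j)\sim\chi^2_{n-p+1}$. A union bound shows that $\frac12\log(R_j/R)$ is consistent uniformly in $j$ as soon as $n\ge2p$.

To illustrate Theorem 2, keep $\rho=0.7$ and $\sigma_0=1$, but set every $|b_j|=1$. An interior predictor has $v_j=(1-\rho^2)/(1+\rho^2)$ and $\zeta_{0,j}\approx0.147$. When $\log H=o(p)$, all but $o(p)$ of the posteriors concentrate near $\frac12\log2\approx0.347$.

## 4. Implications for the criminology data

In their analysis of community crime counts, Kunihama & Dunson (2016) find that land area and population density have the two largest conditional mutual informations for all ten responses. Population is also a predictor, and density is population divided by land area. Apart from rounding or discrepancies in recording, each of the two leading predictors is therefore a function of the other 67. Its conditional mutual information with any response is then zero.

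Our theorems do not apply to these non-Gaussian data, and we have not reanalysed them. Theorem 2 does suggest an explanation. With 20 product kernels for 68 predictors, the reported values may largely reflect how much the fitted regression uses a predictor, even when the other predictors determine it.

## Appendix 1

### Reduction to nearly optimal densities

Write $E$ for expectation under $P_0$, and define
$$
K=E\log\frac{f_0(Y\mid X)}{f(Y\mid X)},\qquad
K_j=E\log\frac{f_0(Y\mid X_{-j})}{f(Y\mid X_{-j})},\qquad
\kappa=\min_{f\in\mathcal F}KL(f_0,f),
$$
where $KL$ is Kullback–Leibler divergence. By the definitions and the chain rule,
$$
\zeta_j(f,P_0)-\zeta_{0,j}=K_j-K,\qquad 0\le K,K_j\le KL(f_0,f).\tag{3}
$$

The first lemma adapts the argument of A. Norets in the supplement to Kunihama & Dunson (2016).

**Lemma 1.** *Under Conditions 1 and 2, $\sup_{f\in\mathcal F}\max_j|\zeta_j(f,P_n)-\zeta_j(f,P_0)|\to0$ in probability. Moreover, $\Pi\{KL(f_0,f)>\kappa+\epsilon\mid D_n\}\to0$ for every $\epsilon>0$.*

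*Proof.* We need the $2p+2$ marginals on $(y,x)$, $x$, $(y,x_{-j})$ and $x_{-j}$. Integrating $x_j$ out of a component replaces it by $\mu_{hj}$ in the regression mean and adds $\beta_{hj}^2\tau_{hj}^2$ to the residual variance.

Put $G=cp^3(p+y^2+\|x\|^2)$, with $c$ large. All squared residuals are at most $G$. Direct differentiation shows that, for each of these marginals, $G$ bounds both the absolute log density of a component and the $\ell_1$ norm of its parameter gradient. Under $P_0$, the variable $G/p^4$ has bounded subexponential norm.

Delete components with $\pi_h<e^{-n}$. Round the remaining log weights and all other parameters to grids of mesh $1/n$. This produces at most $\exp(cHp\log n)$ functions. Since some weight is at least $1/H$, each log marginal changes by at most
$$
(1+G)/n+\log(1+H^2e^{2G-n}).
$$
For large $p$, the second term is at most $H^2e^{-n/2}+12G^2/n$, as one sees by separating $G\le n/4$ from $G>n/4$. The expectation of the error bound thus tends to zero, and so does its empirical mean in probability.

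For each rounded log marginal, Bernstein's inequality bounds the probability of an empirical deviation exceeding a fixed $\epsilon\in(0,1)$ by $2\exp(-cn\epsilon^2/p^8)$. Condition 1 and a union bound give uniform convergence of all the log marginals. This proves the first assertion.

Let $\theta^*$ attain $\kappa$; it exists by compactness and dominated convergence. On $N(\theta^*)$, the log density is at least that at $\theta^*$ plus $\log(1-1/n)-G/n$. Hence $KL(f_0,f)\le\kappa+o(1)$ there. Bayes' formula and uniform convergence bound the posterior probability in the lemma by
$$
\exp[-n\{\epsilon-o_P(1)\}]\big/\Pi\{N(\theta^*)\},
$$
which tends to zero by Condition 2. ∎

Call a deterministic sequence $f=f_p\in\mathcal F$ *nearly optimal* if $KL(f_0,f)-\kappa\to0$. Lemmas 2–7 concern any such sequence, possibly along a subsequence of dimensions. In them $H$, $b$ and the index $j$ may vary arbitrarily with $p$. Components of weight zero are ignored.

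For any $g\in\mathcal F$, the density $g(x)f_0(y\mid x)$ also belongs to $\mathcal F$ once $p\ge B$. Near optimality therefore gives
$$
K\to0,\qquad \sup_{g\in\mathcal F}E\log\{g(X)/f(X)\}\le o(1).\tag{4}
$$

Define the allocation probabilities $w_h(x)=\pi_hk_h(x)/f(x)$. Draw $X$ from its true law, and then draw a label $U$ with probabilities $w_h(X)$. Expectations now include $U$. Put
$$
q_h=\operatorname{pr}(U=h),\qquad m_h=E(X\mid U=h),\qquad S=E\{(X-m_U)(X-m_U)^{\mathrm T}\}.
$$
Then $0\preceq S\preceq\Sigma$. By Jensen's inequality, each moment of $m_{Uk}$ and of $X_k-m_{Uk}$ is bounded uniformly in $k$ and $p$.

Applying Jensen's inequality to (4), as in the EM algorithm (Dempster et al., 1977), gives
$$
E\log\frac{\pi'_Uk'_U(X)}{\pi_Uk_U(X)}\le o(1)\tag{5}
$$
uniformly over admissible weights $\pi'_h$ and kernels $k'_h$.

**Lemma 2.** *We have $\sum_h|q_h-\pi_h|\to0$ and $E\|\mu_U-m_U\|^2\to0$. In the location model, also $\max_k|\tau_k^2-\max(S_{kk},t_-^2)|\to0$.*

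*Proof.* Taking $\pi'=q$ in (5) and using Pinsker's inequality gives the first claim.

Next replace $\mu_h$ by the projection $\mu_h'$ of $m_h$ onto $[-p,p]^p$. Then (5) reads
$$
E\sum_k\frac{(\mu_{Uk}-m_{Uk})^2-(\mu'_{Uk}-m_{Uk})^2}{2\tau_{Uk}^2}\le o(1).
$$
Since $E\|\mu'_U-m_U\|^2\le pE(|X_1|-p)_+^2\to0$, the second claim follows.

In particular, $E(X_k-\mu_{Uk})^2=S_{kk}+o(1)$ uniformly in $k$. Changing only $\tau_k$ in (5) shows that $\tau_k^2$ minimizes $\log u+S_{kk}/u$ over $[t_-^2,t_+^2]$ to within $o(1)$. The unique minimizer is $\max(S_{kk},t_-^2)$, because $S_{kk}\le1$. Compactness gives the last claim. ∎

### Integrating out one predictor

Let $\bar w_h=\bar w_h(x_{-j})$ be the allocation probabilities under $f$ given only $x_{-j}$. Then
$$
f(x_j\mid x_{-j})=\sum_h\bar w_h\phi_{\tau_{hj}}(x_j-\mu_{hj}),\qquad
w_h=\frac{\bar w_h\phi_{\tau_{hj}}(x_j-\mu_{hj})}{f(x_j\mid x_{-j})}.\tag{6}
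$$
Write $T_A=\{h:|\mu_{hj}|>A\}$ and $\bar w(T_A)=\sum_{h\in T_A}\bar w_h$, and set
$$
\bar f(y\mid x_{-j})=\int f_0(y\mid x)f(x_j\mid x_{-j})\,dx_j.
$$
The next lemma rules out distant components that become active only when $x_j$ is omitted.

**Lemma 3.** *We have*
$$
\lim_{A\to\infty}\limsup_pE\bar w(T_A)=0,\qquad
E\int|f(y\mid X_{-j})-\bar f(y\mid X_{-j})|\,dy\to0.
$$

*Proof.* Fix $A$ and put $\eta=2/A^2$. Lemma 2 and Markov's inequality give $\sum_{h\in T_A}\pi_h\le\eta$ eventually.

Construct $g$ by replacing the $j$th factor of every kernel by $\phi(x_j)$, multiplying the weights in $T_A$ by $1+1/\eta$, and renormalizing. The normalizing constant is at most 2. Since $f(x_j\mid x_{-j})\le(2\pi)^{-1/2}/t_-$,
$$
\log\frac{g(x)}{f(x)}\ge\log\{1+\bar w(T_A)/\eta\}-x_j^2/2+\log(t_-/2).
$$
By concavity, the first term is at least $\bar w(T_A)\log(1+1/\eta)$. Thus (4) gives $\limsup_pE\bar w(T_A)\le c/\log(1+A^2/2)$, proving the first claim.

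Let $\Delta(x)=\int|f(y\mid x)-f_0(y\mid x)|\,dy\le2$. By (4) and Pinsker's inequality, $E\Delta(X)\to0$. The expectation in the second claim is at most
$$
E\int\Delta(x_j,X_{-j})f(x_j\mid X_{-j})\,dx_j.
$$
On $\{|L_j|\le A,\ |x_j|\le2A\}$ we have $f(x_j\mid x_{-j})\le c_Af_0(x_j\mid x_{-j})$, with $c_A$ independent of $p$. The last display is therefore at most
$$
c_AE\Delta(X)+2\operatorname{pr}(|L_j|>A)+2E\bar w(T_A)+2t_+^2/A^2.
$$
Let $p\to\infty$ and then $A\to\infty$, noting that $EL_j^2\le1$. ∎

**Lemma 4.** *If $|b_j|\ge b_*$ and $K_j\to0$, then for every real $u$,*
$$
E\Big|\sum_h\bar w_h\exp\{iu(\mu_{hj}-L_j)-\tau_{hj}^2u^2/2\}-\exp(-v_ju^2/2)\Big|\to0.\tag{7}
$$
*Moreover, $E\int|f(x_j\mid X_{-j})-f_0(x_j\mid X_{-j})|\,dx_j\to0$.*

*Proof.* By Pinsker's inequality and Lemma 3, the expected $L_1$ distance between $\bar f(y\mid X_{-j})$ and $f_0(y\mid X_{-j})$ tends to zero. Their characteristic functions at $u/b_j$ are the two terms in (7) multiplied by a common factor. That factor has modulus at least $\exp\{-\sigma_0^2u^2/(2b_*^2)\}$, which proves (7).

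Both terms in (7) are bounded in modulus by $\exp(-t_-^2u^2/2)$. By Fourier inversion and dominated convergence, the supremum distance $d_\infty$ between the two conditional densities of $x_j$ satisfies $Ed_\infty\to0$. Their $L_1$ distance is $2\int(f_0-f)_+\le4Ad_\infty+2/A^2$ for every $A>0$. The second claim follows. ∎

## Appendix 2

### Three lemmas for the lower bound

The first lemma is an approximate form of the Gaussian maximum entropy argument for common information (Liu et al., 2017). It needs only entrywise control of $S$.

**Lemma 5.** *Suppose there are sets $J\subset\{1,\ldots,p\}$ such that $\max_{k\in J,\,l\ne k}|S_{kl}|\to0$, and $S_{kk}\le s_-/e$ for all but $o(p)$ indices outside $J$. Then $\liminf p^{-1}\log H\ge C$.*

*Proof.* Fix $M$. On a block $F$ of $M$ consecutive indices put $z_k=e^{ik\omega_0}$, and put $z_k=0$ elsewhere. The principal submatrix of $S$ on $F\setminus J$ is nonnegative definite. Hence, uniformly in the block,
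$$
\sum_{k\in F\cap J}S_{kk}-o(1)\le z^*Sz\le z^*\Sigma z=\sum_{|r|<M}(M-|r|)\gamma(r)e^{ir\omega_0}.
$$
The right side divided by $M$ tends to $s_-$ as $M\to\infty$. Summing over disjoint blocks, and letting $p$ and then $M$ grow, gives $\sum_{k\in J}S_{kk}\le ps_-+o(p)$. Since $\log u\le u-1$ and $S_{kk}\le1$,
$$
\sum_k\log\frac{S_{kk}}{s_-}\le\sum_{k\in J}\Big(\frac{S_{kk}}{s_-}-1\Big)-(p-|J|)+o(p)\le o(p).
$$
The conditional differential entropy of $X$ given $U$ is at most $\frac12\sum_k\log(2\pi eS_{kk})$. By (1),
$$
\log H\ge I(X;U)\ge\tfrac12\log\det\Sigma-\tfrac12\sum_k\log S_{kk}\ge Cp-o(p).\qquad∎
$$

A component can be profitably split when its residual covariance exceeds its kernel covariance in some direction. This is the instability in deterministic annealing (Rose et al., 1990). We cannot add components, but when allocations are diffuse, random displacements of the existing ones have the same effect. The conclusion resembles condensation in the random energy model (Derrida, 1981).

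**Lemma 6.** *In the location model, if $\log H\le(C-\delta)p$, then $\liminf E\sum_hw_h(X)^2>0$.*

*Proof.* We first record that a finitely supported random variable $V$ satisfies
$$
\log Ee^V\ge EV+\tfrac12\operatorname{var}(V)-8E|V|^3.\tag{8}
$$
Indeed, put $a=\operatorname{var}(V)/2$ and $r=E|V-EV|^3$. Jensen's inequality and $e^u\ge1+u+u^2/2+u^3/6$ give $Ee^{V-EV}\ge1+(a-r/6)_+$. Now use $\log(1+u)\ge u-u^{3/2}$ for $u\ge0$, together with $a^{3/2}\le2^{-3/2}r$ and $r\le8E|V|^3$.

Suppose that $Ew_U(X)=E\sum_hw_h(X)^2\to0$ along a subsequence. Let $\Lambda=\operatorname{diag}(\tau_k^2)$, and let $z=z_p$ be any real unit vector with at most two nonzero entries. Put
$$
Z_h=z^{\mathrm T}(X-\mu_h),\qquad T=\{h:\|\mu_h-m_h\|\le1,\ \max_k|m_{hk}|\le p/2\}.
$$
Lemma 2 and $Em_{Uk}^2\le1$ give $\operatorname{pr}(U\in T)\to1$.

Take independent symmetric signs $\xi_h$ for $h\in T$, and set $\xi_h=0$ otherwise. For fixed $\eta\in(0,1)$, define $g$ by moving $\mu_h$ to $\mu_h+\eta\xi_h\Lambda z$. For large $p$ this density belongs to $\mathcal F$, and
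$$
\frac{g(X)}{f(X)}\ge\exp(-\eta^2z^{\mathrm T}\Lambda z/2)\sum_hw_h(X)\exp(\eta\xi_hZ_h).
$$
Apply (8) with probabilities $w_h(X)$, and average over the signs. The mean term vanishes, and the variance averages to $\eta^2\sum_{h\in T}(w_h-w_h^2)Z_h^2$. Since (4) holds for every choice of signs,
$$
o(1)\ge\frac{\eta^2}2\Big[E\{(1-w_U)Z_U^21_{U\in T}\}-z^{\mathrm T}\Lambda z\Big]-8\eta^3E(|Z_U|^31_{U\in T}).
$$

On $\{U\in T\}$ we have $|Z_U|\le|z^{\mathrm T}(X-m_U)|+1$, so $Z_U1_{U\in T}$ has bounded fourth moment. The Cauchy–Schwarz inequality, $Ew_U\to0$ and Lemma 2 then give
$$
E\{(1-w_U)Z_U^21_{U\in T}\}=z^{\mathrm T}Sz+o(1).
$$
Thus $\limsup z^{\mathrm T}(S-\Lambda)z\le c\eta$.

Both $\eta$ and the sequence $z_p$ were arbitrary. Hence there are $\epsilon_p\to0$ such that every $2\times2$ principal submatrix of $\Lambda-S+\epsilon_pI_p$ is nonnegative definite. Let $J=\{k:S_{kk}\ge t_-^2\}$. By Lemma 2, uniformly over $k\in J$ and $l\ne k$,
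$$
S_{kl}^2\le(\tau_k^2-S_{kk}+\epsilon_p)(t_+^2+\epsilon_p)\to0.
$$
Outside $J$ we have $S_{kk}<t_-^2\le s_-/e$. Lemma 5 now contradicts the bound on $H$. ∎

**Lemma 7.** *In the location model, if $|b_j|\ge b_*$ and $K_j\to0$, then $E\sum_hw_h(X)^2\to0$.*

*Proof.* It suffices to consider subsequences on which $v_j-\tau_j^2$ converges, to $\lambda$ say. Let $\nu$ be the random probability measure that puts mass $\bar w_h$ at $\mu_{hj}-L_j$. By (7), its characteristic function satisfies
$$
E|\hat\nu(u)-e^{-\lambda u^2/2}|\to0
$$
for every $u$. Since $|\hat\nu|\le1$, we have $\lambda\ge0$. The metric $\int|\hat\nu-\hat\nu'|\phi$ induces weak convergence, so $\nu\to N(0,\lambda)$ weakly in probability.

By (6) and Lemma 3, $f(X_j\mid X_{-j})$ is bounded away from zero in probability. Hence
$$
\max_h(w_h/\bar w_h)=O_P(1).\tag{9}
$$
If $\lambda>0$, the limit of $\nu$ has no atoms. Then $\max_h\bar w_h\to0$ in probability, and (9) proves the lemma.

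It remains to exclude $\lambda=0$. In that case (9) gives $\mu_{Uj}-L_j\to0$ in probability. Put $\psi(x)=\sum_hw_h(x)\sin\mu_{hj}$. Both $\psi(X)-\sin L_j$ and $\sin\mu_{Uj}-\psi(X)$ tend to zero in mean square. Differentiating the allocation probabilities gives
$$
\partial_k\psi(x)=\tau_k^{-2}\sum_hw_h(x)\{\sin\mu_{hj}-\psi(x)\}\mu_{hk}.
$$
Lemma 2 gives $\max_kE\mu_{Uk}^2\le1+o(1)$. By the Cauchy–Schwarz inequality, $\max_k|E\partial_k\psi(X)|\to0$.

On the other hand, Gaussian integration by parts gives, for $k\ne j$,
$$
E\partial_k\psi(X)-a_{jk}E\cos L_j=E\big[(\Sigma^{-1}X)_k\{\psi(X)-\sin L_j\}\big].
$$
The right side tends to zero uniformly in $k$, because $\operatorname{var}\{(\Sigma^{-1}X)_k\}\le1/s_-$. Since $E\cos L_j\ge e^{-1/2}$, we obtain $\max_k|a_{jk}|\to0$.

As $s$ is non-constant, $\gamma(r)\ne0$ for some $r\ge1$. For large $p$, one of $l=j\pm r$ lies in $\{1,\ldots,p\}$, and
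$$
|\gamma(r)|=|E(L_jX_l)|\le\max_k|a_{jk}|\sum_m|\gamma(m)|\to0.
$$
This is a contradiction. ∎

### Proof of Theorem 1

*Part (i).* By (3) and Lemma 1, it suffices to show that $\kappa\to0$. We use soft covering (Wyner, 1975; Cuff, 2013).

Let $\mu\sim N(0,\Sigma-s_-I_p)$, and let $X$ given $\mu$ have the $N(\mu,s_-I_p)$ density $k_\mu$. Then $X$ has its true law. For $\ell(\mu,x)=k_\mu(x)/f_0(x)$,
$$
\log\ell(\mu,X)=\tfrac12\log\det(\Sigma/s_-)+\tfrac12\big(X^{\mathrm T}\Sigma^{-1}X-\|X-\mu\|^2/s_-\big).
$$
Both quadratic forms are $\chi^2_p$ variables. By (1), the event
$$
\mathcal A=\{\log\ell(\mu,X)\le(C+\delta/2)p,\ \mu\in[-p,p]^p\}
$$
has probability at least $1-e^{-cp}$ for large $p$.

Draw independent copies $\mu_1,\ldots,\mu_H$ of $\mu$, independently of $X$, and set
$$
\bar\ell(x)=H^{-1}\sum_h\ell(\mu_h,x)1_{\mathcal A}(\mu_h,x).
$$
For fixed $x$, its mean is $\operatorname{pr}(\mathcal A\mid X=x)$ and its variance is at most $e^{(C+\delta/2)p}/H\le e^{-\delta p/2}$. Some realization of the centres therefore satisfies $E|\bar\ell(X)-1|\le e^{-cp}$.

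Replace any centre outside the cube by zero. Use equal weights, predictor scales $s_-^{1/2}$, and the true regression in every component. The resulting $f$ lies in the location model and satisfies $f(x)/f_0(x)\ge\bar\ell(x)$. The envelope in Lemma 1 bounds the $L_2(P_0)$ norm of $\log\{f_0(X)/f(X)\}$ by $cp^4$. Separating the event $\bar\ell<1-1/p$ gives
$$
KL(f_0,f)\le-\log(1-1/p)+cp^4(pe^{-cp})^{1/2}\to0.
$$

*Part (ii).* We claim that there is $c_0>0$ such that, for all large $p$ and all admissible $H$ and $b$,
$$
KL(f_0,f)\le\kappa+c_0,\quad |b_j|\ge b_*\qquad\Longrightarrow\qquad K_j-K\ge2c_0.
$$
Otherwise there would be a nearly optimal sequence, and indices with $|b_j|\ge b_*$, for which $K_j-K\le o(1)$. By (4), $K_j\to0$. Lemmas 6 and 7 would then contradict each other. The claim, (3) and Lemma 1 prove (ii).

*Part (iii).* By the same reduction, it suffices to exclude a nearly optimal sequence with $p^{-1}\sum_jK_j\to0$. For such a sequence there are sets $J$ of size $p-o(p)$ with $\max_{j\in J}K_j\to0$.

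Choose any $j=j_p\in J$ and $l=l_p\ne j$. By Lemma 4 and (6), the law of $(X,U)$ is within $o(1)$ in total variation of the law with density
$$
f_0(x_{-j})f(x_j\mid x_{-j})w_h(x)=f_0(x_{-j})\bar w_h(x_{-j})\phi_{\tau_{hj}}(x_j-\mu_{hj}).
$$
Under the latter law, $X_j-\mu_{Uj}$ is symmetric given $(U,X_{-j})$. Let $\chi_A$ denote projection onto $[-A,A]$. It follows that, under the original law,
$$
E\{\chi_A(X_j-\mu_{Uj})\chi_A(X_l-m_{Ul})\}\to0
$$
for each $A$. Lemma 2 allows us to replace $\mu_{Uj}$ by $m_{Uj}$. The bounded fourth moments then allow us to let $A\to\infty$, giving $S_{jl}\to0$.

The indices were arbitrary, so $\max_{j\in J,\,l\ne j}|S_{jl}|\to0$. Lemma 5 contradicts the bound on $H$. ∎

## Appendix 3

### Proof of Theorem 2

By Lemma 1, it suffices to prove $p^{-1}\sum_j|\zeta_j(f,P_0)-\zeta_j^*|\to0$ for every nearly optimal sequence. Taking $g(x)=\phi(x_j)f(x_{-j})$ in (4) gives, uniformly in $j$,
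$$
E\log\{\phi(X_j)/f(X_j\mid X_{-j})\}\le o(1).\tag{10}
$$
The chain rule now yields
$$
K_j\le K+E\log\frac{f_0(X_j\mid X_{-j})}{f(X_j\mid X_{-j})}\le\tfrac12\log(1/v_j)+o(1).
$$
The quantities $\zeta_j(f,P_0)$ are thus uniformly bounded, and we may disregard $o(p)$ indices.

We use the following inequality of Chen et al. (2015, Theorem 1). If a centred Gaussian vector has unit variances and covariance at most $\lambda I_p$, then
$$
E\prod_jg_j(X_j)\le\prod_j\{Eg_j(X_j)^\lambda\}^{1/\lambda}
$$
for nonnegative measurable $g_j$. Take $\lambda=s_+$, and let $g_j^\lambda$ be the density of $X_j$ given $U=h$, divided by $\phi$. The right side is then one. The variational inequality for relative entropy, averaged over $h$, gives
$$
\sum_jI(X_j;U)\le s_+I(X;U)\le s_+\log H=o(p).
$$
It therefore suffices to treat sequences $j=j_p$ with $I(X_j;U)\to0$.

Replacing the $j$th factor of every kernel by $\phi$ in (5) gives
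$$
E\,KL\{\operatorname{law}(X_j\mid U),N(\mu_{Uj},\tau_{Uj}^2)\}\le I(X_j;U)+o(1)\to0.
$$
By Pinsker's inequality, the law of $X_j$ given $U$ is close in expected total variation both to this normal law and to $N(0,1)$. Hence $(\mu_{Uj},\tau_{Uj})\to(0,1)$ in probability.

By (6), $\bar w_h\le c_Aw_h$ when $h\notin T_A$ and $|x_j|\le A$. Together with Lemma 3, this shows that the weights $\bar w_h$ also concentrate on components with $(\mu_{hj},\tau_{hj})$ near $(0,1)$. Let $f^*(y\mid x_{-j})$ be the $N(x_{-j}^{\mathrm T}b_{-j},\sigma_0^2+b_j^2)$ density. Using Lemma 3 again,
$$
E\int|f(x_j\mid X_{-j})-\phi(x_j)|\,dx_j\to0,\qquad
E\int|f(y\mid X_{-j})-f^*(y\mid X_{-j})|\,dy\to0.\tag{11}
$$

To pass to logarithms, put
$$
V_1=\log\frac{f(X_j\mid X_{-j})}{\phi(X_j)},\qquad
V_2=\log\frac{f(Y\mid X_{-j})}{f^*(Y\mid X_{-j})},\qquad
V_3=\log\frac{f(Y\mid X)}{f_0(Y\mid X)}.
$$
The true conditional densities are bounded, and the logarithms of the denominators in $V_1$ and $V_2$ are bounded in $L_2(P_0)$. Thus (11) implies $V_1,V_2\to0$ in probability.

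The fitted conditional densities are also bounded, so the positive parts of $V_1$ and $V_2$ are uniformly integrable. With (10), this gives $E|V_1|\to0$. Also $E|V_3|\le K+E\Delta(X)\to0$, with $\Delta$ as in Lemma 3.

Conditional Jensen's inequality gives
$$
V_2\ge\log\frac{f_0(Y\mid X_{-j})}{f^*(Y\mid X_{-j})}
+E\Big\{V_1+V_3+\log\frac{\phi(X_j)}{f_0(X_j\mid X_{-j})}\ \Big|\ Y,X_{-j}\Big\}.
$$
The two Gaussian log ratios are bounded in $L_2(P_0)$, so the right side is uniformly integrable. Hence $E|V_2|\to0$. Finally, $Y-X_{-j}^{\mathrm T}b_{-j}\sim N(0,\sigma_0^2+b_j^2)$, and therefore
$$
\zeta_j(f,P_0)=E\log\frac{f_0(Y\mid X)}{f^*(Y\mid X_{-j})}+EV_3-EV_2=\zeta_j^*+o(1).\qquad∎
$$

### Proof of Proposition 1

Use components $0,\ldots,p$, with $\sigma=\sigma_0$, all $\tau_j=1$, and weights $\pi_j=p\pi_0$ for $j\ge1$. Component 0 has predictor mean zero and the true regression. Component $j$ has predictor mean $p^{1/2}$ in coordinate $j$ and zero elsewhere. Its regression mean is
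$$
\sum_{k\ne j}(b_k+b_ja_{jk})x_k+b_jv_j^{1/2}(x_j-p^{1/2}).
$$
Since $|a_{jk}|\le s_-^{-1/2}$, these parameters are admissible for large $p$. Within component $j$, the conditional density of $y$ given $x_{-j}$ is exactly $f_0(y\mid x_{-j})$.

Put $Q_k=\exp(p^{1/2}X_k-p/2)$, so that $EQ_k^{1/2}=e^{-p/8}$. Retain only component 0 in $f(y\mid x)$, and only component $j$ in $f(y\mid x_{-j})$. Using $\log(1+u)\le u^{1/2}$,
$$
K\le E\log\Big(1+p\sum_kQ_k\Big)\le p^{3/2}e^{-p/8},\qquad
K_j\le E\log\Big(1+\frac1p+\sum_{k\ne j}Q_k\Big)\le\frac1p+pe^{-p/8}.
$$
The result follows from (3). ∎
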